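\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
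\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\zerob}{\mathbf{0}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Comp}{\operatorname{Comp}}

\title{Poised sets determine the complexity of optimization\\with some available derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the worst-case cost of finding an approximate second-order critical point when only some partial derivatives can be evaluated and each oracle has its own price.
Let $C$ be the price of the cheapest collection of oracle calls that determines a quadratic polynomial.
For functions with a Lipschitz Hessian, the optimal cost among all deterministic methods is $\Theta(C\epsilon^{-3/2})$.
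This holds for all prices and all oracles that return each derivative together with the lower-order derivatives beneath it.
It holds in every dimension above an absolute constant, at arbitrarily high accuracy, and with constants independent of the dimension and the oracles.
Thus no reuse of past data and no underdetermined model can improve on a new poised interpolation model at every step by more than a constant factor.
We also compute $C$.
For example, if a simulation in $n$ variables returns the objective and all but $n_U$ entries of its gradient, then $\Theta((n+n_U^2)\epsilon^{-3/2})$ runs are necessary and sufficient.
Finally, we exhibit an oracle that omits lower-order derivatives and admits a method cheaper than $C\epsilon^{-3/2}$ by a factor of order $\sqrt n$.
\end{abstract}

\noindent\textbf{Keywords.}
Birkhoff interpolation, derivative-free optimization, oracle complexity, lower bounds

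\noindent\textbf{MSC codes.}
68Q25, 90C56, 90C60, 41A05

\section{Introduction}
\label{sec:introduction}

We study the cost of solving
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{\xb\in\Reals^n}\; f(\xb)
\end{equation}
when the software that evaluates $f$ supplies some of its first and second partial derivatives and withholds the others.
The objective may be nonconvex.
Its Hessian is $L$-Lipschitz, and $f(\zerob)-\inf f\le\Gamma$.
Following Nesterov and Polyak~\cite{NP}, we regard \eqref{eq:problem} as solved once a method returns a point with
\begin{equation}\label{eq:goal}
  \norm{\nabla f(\xb)}\le\epsilon
  \qquad\text{and}\qquad
  \nabla^2 f(\xb)\succeq-\sqrt{L\epsilon}\,\Ib .
\end{equation}

Larson, Menickelly, and Toler~\cite{LMT}, motivated by stellarator design, developed a trust-region framework for seeking second-order critical points in this setting.
It builds quadratic models from poised Birkhoff interpolation data.
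It extends the derivative-free theory of Conn, Scheinberg, and Vicente~\cite{CSV} and is an alternative to the Hermite models of Fuhrl\"ander and Sch\"ops~\cite{FS}.
The authors of~\cite{LMT} name the unequal costs of different derivatives as their main motivation, and they leave the use of a cost model to future work.
Their proposal raises two questions.
How much is a given set of derivatives worth?
And is it necessary to keep paying for poised data, or could a different kind of method make do with much less?

We answer both questions for deterministic methods.
Let $C$ be the price of the cheapest poised collection of oracle calls.
Suppose that each oracle returns, with any derivative, the lower-order derivatives beneath it.
We prove that the optimal worst-case cost of attaining \eqref{eq:goal} is
\begin{equation}\label{eq:headline}
  \Theta\bigl(C\,\Gamma\sqrt L\,\epsilon^{-3/2}\bigr)
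\end{equation}
whenever $n$ and $\Gamma\sqrt L\epsilon^{-3/2}$ exceed absolute constants (Theorem~\ref{thm:main}).
The dimension, the availability pattern, and the prices enter only through $C$.
The upper bound uses standard tools.
Our main contribution is the lower bound, which places no restriction on how a method selects or processes its data.

Cartis, Gould, and Toint showed that finite-difference cubic regularization finds a point with a small gradient using $O(n^2\epsilon^{-3/2})$ function values~\cite{CGT}.
Doikov and Grapiglia lowered the factor $n^2$ to $n^{3/2}$ by reusing each Hessian estimate for many steps~\cite{DG}.
With gradients they obtained the factor $n^{1/2}$, which Adil et al.\ lowered to $n^{1/3}$ up to logarithms~\cite{ABSZ}.
These bounds concern the first condition in \eqref{eq:goal}.
By contrast, \eqref{eq:headline} shows that a deterministic method can retain none of these savings when the second condition is imposed: the optimal factors are $n^2$ and $n$.
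We know of no published lower bound of this form even in these two extreme cases.

Carmon et al.\ proved that $\Omega(\epsilon^{-3/2})$ calls are needed even when all derivatives are available, in a dimension that grows polynomially in $1/\epsilon$~\cite{CDHS}.
Wu et al.\ obtained matching tradeoffs between calls for entire gradients and calls for entire Hessians in logarithmic dimension~\cite{Wu}.
Near-quadratic lower bounds for convex minimization from exact values are due to Kerger~\cite{Kerger} and Zhang et al.~\cite{Zhang}.
Oracles that differentiate only one block of variables were studied, for convex and convex-concave problems, by Gladin et al.~\cite{Gladin} and Dorn et al.~\cite{Dorn}.
The present work differs in treating nonconvex problems with general patterns and prices, in a dimension that stays fixed as $\epsilon\to0$.

Our proof uses a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}.
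Hiding a descending path in a space of fixed dimension is an idea of Vavasis~\cite{Vavasis}; see also~\cite{BM}.
A recent preprint uses a hierarchy of ``rooms'' to prove fixed-dimensional lower bounds for value-and-gradient oracles~\cite{Fixed}.
Our large-scale geometry is of the same kind, and we borrow that word.
The new ingredient connects such constructions to poisedness.
If the data near a minimizer are not poised, then some nonzero quadratic is invisible to them.
We use that quadratic to move the minimizer a fixed distance, without changing any datum and without leaving an approximate second-order critical point behind.

Sections~\ref{sec:notation} and~\ref{sec:background} set up the oracle model.
Section~\ref{sec:alg} computes $C$ and gives the optimal method, and Section~\ref{sec:analysis} proves the lower bound.
Section~\ref{sec:examples} treats specific patterns, including those of~\cite{LMT}.
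Section~\ref{sec:conclusions} describes what remains open.

\section{Notation}
\label{sec:notation}

Vectors and matrices are bold, $\eb^1,\dots,\eb^n$ are the coordinate vectors, and $\Ball(\xb,r)$ is a closed Euclidean ball.
For a multi-index $\alphab$, we write $\partial^{\alphab}$ for the corresponding partial derivative and $|\alphab|$ for its order.
The relation $\betab\le\alphab$ is entrywise.
A \emph{quadratic} is a polynomial of degree at most two.
The quadratics in $n$ variables form a space of dimension
\[
P_n\triangleq(n+1)(n+2)/2 .
\]
We write $D^lf$ for the $l$th derivative of $f$, measured in the operator norm, and $\partial_{\db}f=\db^T\nabla f$.
Smooth means $C^\infty$, and $\sigma_+=\max\{\sigma,0\}$.
The expressions $a\lesssim b$ and $a=O(b)$ hide only absolute constants, which in particular do not depend on $n$.
Finally,
\[
M\triangleq\Gamma\sqrt L\,\epsilon^{-3/2}.
\]

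\section{Background}
\label{sec:background}

\subsection{Oracles and Poised Designs}

A simulation may return one derivative or many at once, so we assign prices to sets of derivatives.
A \emph{menu} $\cO$ is a finite collection of oracles $(A,T)$.
Here $A$ is a nonempty set of multi-indices of order at most two, and $T>0$.
A \emph{call} of $(A,T)$ at a point $\zb$ costs $T$ and returns $\partial^{\alphab}f(\zb)$ for every $\alphab\in A$.

\begin{definition}
A \emph{design} is a finite list of calls.
It is \emph{poised} if zero is the only quadratic for which all its answers vanish.
The \emph{poising cost} $C(\cO)$ is the least total price of a poised design.
\end{definition}

Equivalently, a design is poised when some $P_n$ of its data have an invertible interpolation matrix, which is the condition used in~\cite{LMT}.

\begin{definition}
The \emph{closure} of $A$ is $\bar A=\{\betab\mid\betab\le\alphab\text{ for some }\alphab\in A\}$.
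The menu $\bar\cO$ is obtained from $\cO$ by replacing each $(A,T)$ with $(\bar A,T)$.
A set or a menu is \emph{closed} if it equals its closure.
\end{definition}

An adjoint code that returns $f$ and part of $\nabla f$ is closed.
So is a menu that charges for a run at a point and adds a marginal price for each member of a closed set of derivatives requested there.
We use closedness through one consequence of the Leibniz rule.
For smooth functions $q$ and $\zeta$,
\begin{equation}\label{eq:leibniz}
\partial^{\betab}q(\zb)=0\ \text{ for all }\betab\in\bar A
\quad\Longrightarrow\quad
\partial^{\alphab}(\zeta q)(\zb)=0\ \text{ for all }\alphab\in A .
\end{equation}

\subsection{Assumptions}

The first assumption makes $C(\cO)$ finite, and the second specifies the problem class.

\begin{assumption}\label{assn:menu}
Some oracle in $\cO$ returns the function value.
\end{assumption}

\begin{assumption}\label{assn:f}
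The function $f:\Reals^n\to\Reals$ is twice differentiable, $\nabla^2f$ is $L$-Lipschitz, and $f(\zerob)-\inf f\le\Gamma$.
\end{assumption}

A deterministic method knows $n$, $\cO$, $L$, $\Gamma$, and $\epsilon$.
It chooses each call, and eventually its output, as an arbitrary function of the exact answers received so far.
It is \emph{correct} if it stops at a point satisfying \eqref{eq:goal} for every $f$ that satisfies Assumption~\ref{assn:f}.
The output need not have been sampled, and the method need not certify it.
We denote by $\Comp(\cO)$ the infimum, over correct methods, of the worst-case total price of the calls.

\section{Algorithm Description}
\label{sec:alg}

\subsection{Cheapest Poised Designs}

We first treat the cost model proposed in~\cite{LMT}, in which each datum is bought separately.
The argument is the one behind P\'olya's condition in Birkhoff interpolation~\cite{Lorentz}.

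\begin{proposition}\label{prop:scalar}
Let $\zerob\in A$ and $\cO=\{(\{\alphab\},T_{\alphab})\mid\alphab\in A\}$. Then
\[
C(\cO)=\sum_{|\betab|\le2}\min\{T_{\alphab}\mid\alphab\in A,\ \alphab\le\betab\}.
\]
\end{proposition}

\begin{proof}
A poised design contains $P_n$ data whose matrix in the monomial basis is invertible.
A nonzero term of its determinant matches each monomial $\xb^{\betab}$ with a different datum of some order $\alphab\le\betab$.
This gives the lower bound.

Conversely, suppose that $l$ data have an invertible matrix on the first $l$ monomials, and let $\xb^{\betab}$ be the next monomial.
These data annihilate a polynomial $q$ equal to $\xb^{\betab}$ plus a combination of the earlier monomials.
For the cheapest $\alphab\le\betab$ in $A$, the polynomial $\partial^{\alphab}q$ contains the monomial $\xb^{\betab-\alphab}$, so it is nonzero at some $\zb$.
Adding the datum $(\zb,\alphab)$ gives an invertible matrix on $l+1$ monomials.
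\end{proof}

We next count runs of one simulation that returns a closed set $A$.
Let $K=\{i\mid\eb^i\in A\}$, let $U$ be its complement in $\{1,\dots,n\}$, and let $n_U=|U|$.
The missing second derivatives within $K$ form a graph, possibly with loops.
Its degeneracy is
\[
d(A)\triangleq\max_{\emptyset\ne S\subseteq K}\ \min_{i\in S}\ \bigl|\{j\in S\mid\eb^i+\eb^j\notin A\}\bigr|,
\]
with $d(A)=0$ when $K$ is empty.
The upper bound below uses the substitution idea of Powell and Toint~\cite{PT}.

\begin{proposition}\label{prop:runs}
Let $A$ be closed and $\cO=\{(A,1)\}$. Then
\[
\max\{P_{n_U},\,d(A)/2\}\le C(\cO)\le P_{n_U}+d(A).
\]
If $A$ contains no second derivative, then $C(\cO)=\max\{P_{n_U},\,n+1\}$.
\end{proposition}

\begin{proof}
Write $d=d(A)$.
Every multi-index in $A$ is supported on $K$.
Each call therefore imposes only one condition on the quadratics in the variables $\xb_U$, and $C(\cO)\ge P_{n_U}$.
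If $d>0$, take a set $S$ attaining $d$.
The monomials $x_ix_j$ with $i,j\in S$ and $\eb^i+\eb^j\notin A$ span a space of dimension at least $|S|d/2$.
By Euler's identity, all answers to a call vanish on a member of this space as soon as its $|S|$ first derivatives do.
Hence $C(\cO)\ge d/2$.

For the upper bound, take $P_{n_U}$ points that are poised for Lagrange interpolation in the subspace $\xb_K=\zerob$.
Add the points $(1^{l},2^{l},\dots,n^{l})$ for $0\le l<d$.
Suppose that all answers vanish for a quadratic $q$.
Then $q$ and the affine functions $\partial_{x_i}q$, $i\in K$, vanish on the subspace.
Thus $q=\frac12\xb_K^T\Hb\xb_K$, where $\Hb$ is symmetric and its available entries are zero.
If $\Hb\ne\zerob$, let $S$ index its nonzero rows.
By symmetry and the definition of $d$, one of these rows has at most $d$ nonzero entries.
The added points impose a Vandermonde system on those entries and force them to vanish, a contradiction.

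Now let $A$ contain no second derivative.
Any $n$ points lie in the zero set of a nonzero affine function, whose square gives only zero answers.
Hence $C(\cO)\ge n+1$.
On the other hand, $\max\{P_{n_U},n+1\}$ generic points first force $\partial_{x_i}q\equiv0$ for $i\in K$ and then force $q\equiv0$.
\end{proof}

\subsection{Algorithm Statement}

Fix a cheapest poised design, with points $\zb^1,\zb^2,\dots$, and select $P_n$ of its data with an invertible matrix.
Making its calls at the points $\xb+r\zb^i$ gives the corresponding data of $\zb\mapsto f(\xb+r\zb)$.
These differ from the data of the quadratic Taylor polynomial at $\zb=\zerob$ by at most a multiple of $Lr^3$.
Interpolation therefore gives estimates $\gb$ and $\Hb$ of $\nabla f(\xb)$ and $\nabla^2f(\xb)$ with errors at most $\kappa Lr^2$ and $\kappa Lr$, where $\kappa$ depends only on the design.
This is the fully quadratic property studied in~\cite{LMT}.
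Put $\gamma=\sqrt{L\epsilon}$, and fix $r$ so small that
\begin{equation}\label{eq:model}
\norm{\gb-\nabla f(\xb)}\le\epsilon/64,\qquad\norm{\Hb-\nabla^2f(\xb)}\le\gamma/8 .
\end{equation}
Algorithm~\ref{alg:tr} uses these models in a trust-region method of fixed radius, whose analysis for exact derivatives is known; see, for example,~\cite{LY}.

\begin{algorithm}[h]
\caption{Trust-region method with a cheapest poised design}
\label{alg:tr}
Set $\xb\gets\zerob$ and $\Delta\gets\gamma/(4L)$.\\
\Repeat{$\lambda\le\gamma/2$}{
  Make the calls of the design at $\xb+r\zb^i$, and form $\gb$ and $\Hb$.\\
  Let $\db$ minimize $\gb^T\db+\frac12\db^T\Hb\db$ subject to $\norm{\db}\le\Delta$, with multiplier $\lambda\ge0$.\\
  Set $\xb\gets\xb+\db$.
}
\Return $\xb$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{assn:menu} and~\ref{assn:f} hold.
Algorithm~\ref{alg:tr} returns a point satisfying \eqref{eq:goal} after at most $1+192M$ iterations.
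\end{theorem}

\begin{proof}
The optimality conditions for the subproblem are $(\Hb+\lambda\Ib)\db=-\gb$, $\Hb+\lambda\Ib\succeq\zerob$, and $\lambda(\Delta-\norm{\db})=0$.
Note that $\gamma\Delta=\epsilon/4$.
If $\lambda\le\gamma/2$, then \eqref{eq:model} gives
\[
\norm{\nabla f(\xb+\db)}\le\lambda\Delta+\frac{\epsilon}{64}+\frac{\gamma\Delta}{8}+\frac{L\Delta^2}{2}\le\epsilon,
\qquad
\nabla^2f(\xb+\db)\succeq-\Bigl(\lambda+\frac\gamma8+L\Delta\Bigr)\Ib\succeq-\gamma\Ib .
\]
Otherwise $\norm{\db}=\Delta$ and $\gb^T\db+\frac12\db^T\Hb\db\le-\lambda\Delta^2/2$. Hence
\[
f(\xb+\db)-f(\xb)\le-\frac{\gamma\Delta^2}{4}+\frac{\epsilon\Delta}{64}+\frac{\gamma\Delta^2}{16}+\frac{L\Delta^3}{6}
=-\frac{\gamma\Delta^2}{12}=-\frac{\Gamma}{192M},
\]
and this can occur at most $192M$ times.
\end{proof}

\section{Complexity Analysis}
\label{sec:analysis}

We now prove the lower bound.
An adversary maintains a function whose approximate second-order critical points all lie near one minimizer.
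Just before the method has spent enough to buy a poised design, the adversary moves that minimizer to an unsampled place.
Each move lowers the minimum by $O(1)$ on average and preserves all earlier answers.

Fix a smooth nonincreasing function $\chi:\Reals\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le3$.
Since $\chi(\norm{\xb})$ is a smooth function of $\norm{\xb}^2$, its first three derivatives are bounded independently of $n$.
Set
\[
\theta=10^{-3},\qquad W(\rho)=100+\theta(1+\rho)^{0.98},\qquad R=100B,
\]
where the absolute constant $B\ge400$ is so large that
\begin{equation}\label{eq:B}
\frac{10\,W(\rho)}{\theta\rho}\le(5\rho)^{-1/100}\qquad\text{for all }\rho\ge B/5 .
\end{equation}
We call $\xb$ \emph{$\delta$-critical} for $f$ if $\norm{\nabla f(\xb)}\le\delta$ and $\nabla^2f(\xb)\succeq-\delta\Ib$.

\subsection{Moving a Minimizer past Non-Poised Data}

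The next lemma tilts the function $\frac12\norm{\xb}^2$ in a direction $\ub$.
The tilt is switched off on a thin part of the space that will contain the samples.
On that part, an invisible quadratic $q$ prevents $\delta$-critical points.

\begin{lemma}\label{lem:move}
There is an absolute constant $\delta\in(0,\frac14)$ with the following property.
For every nonzero quadratic $q$ there is a point $\xb^\circ$ such that, for every unit vector $\ub\perp\xb^\circ$, some smooth function $\psi$ satisfies the following, where $t=\ub^T\xb$.
\begin{enumerate}
\item[(a)] $\psi$ is supported in $\Ball(\zerob,R)$, and $\norm{D^l\psi}\lesssim1$ for $0\le l\le3$.
\item[(b)] Near every point with $q=0$ and $|t|<\delta/2$, the function $\psi$ is a smooth multiple of $q$.
\item[(c)] $\psi(\xb)=-Bt\,\chi(\norm{\xb}/R)$ whenever $|t|\ge1$.
\item[(d)] Every $\delta$-critical point of $F(\xb)=\frac12\norm{\xb}^2+\psi(\xb)$ lies in $\Ball(B\ub,\delta)$.
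\end{enumerate}
\end{lemma}

\begin{proof}
Scale $q$ so that $\max\{100|q(\zerob)|,\,100\norm{\nabla q(\zerob)},\,\frac12\norm{\nabla^2q}\}=1$, and put $\mu=10^{-4}/4$.
We claim that there is a point with
\[
\norm{\xb^\circ}\le\tfrac12,\qquad|q(\xb^\circ)|\ge\tfrac12\norm{\xb^\circ}^2+2\mu .
\]
If the first term attains the maximum, take $\zerob$.
If the second does, take one of $\pm\vb$ with $\vb=\nabla q(\zerob)$, using $q(\vb)-q(-\vb)=2\norm{\vb}^2$.
If the third does, take one of $\pm\vb$, where $\vb$ is a dominant eigenvector of length $\frac12$, using $|q(\vb)+q(-\vb)-2q(\zerob)|=\frac12$.
Choose the sign of $q$ so that the quadratic $Q=\frac12\norm{\xb}^2+q$ has $Q(\xb^\circ)\le-2\mu$.

Define $\psi=\chi(\norm{\xb})\,q-E$, where
\[
E(\xb)=Bt\,\chi(\norm{\xb}/R)\,\bigl[1-\chi(|t|/\delta)\,\chi(|q(\xb)|/\mu)\bigr].
\]
Once $\delta$ is fixed, (a)--(c) follow from this formula.
For (d) we use the bounds
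\begin{equation}\label{eq:tilt}
\norm{\nabla(\chi(\norm{\xb})q)}\le6,\qquad\norm{\nabla(Bt\,\chi(\norm{\xb}/R))}\le4B
\end{equation}
and distinguish three cases.
In the rest of this proof, the constants in $O(\delta)$ do not depend on $\delta$.

\paragraph{Case 1: $|t|\ge\delta$ or $|q(\xb)|\ge\mu$.}
The bracket equals one, and its derivatives vanish.
If $\norm{\xb}\le1$, then $\partial_{\ub}F\le7-B$.
If $\norm{\xb}\ge R/2$, then $\norm{\nabla F}\ge46B$.
Otherwise $\nabla F=\xb-B\ub$, as (d) requires.

\medskip
In the other cases $|t|<\delta$.
Since $t$ is constant in directions orthogonal to $\ub$, the first and second derivatives of $E$ in those directions are $O(\delta)$.
Put $\xb'=\xb-t\ub$.

\paragraph{Case 2: $|t|<\delta$, $|q(\xb)|<\mu$, and $\norm{\xb}\ge\frac12$.}
The identity $\xb^T\nabla q(\xb)=2q(\xb)-2q(\zerob)-\xb^T\nabla q(\zerob)$ gives
\[
|\xb^T\nabla(\chi(\norm{\xb})q)|\le5\mu+0.03\le\tfrac12\norm{\xb}^2 .
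\]
Together with \eqref{eq:tilt}, this yields $\partial_{\xb'}F\ge\frac12\norm{\xb}^2-7\delta-O(\delta)\norm{\xb}$.
For small $\delta$ the right-hand side exceeds $\delta\norm{\xb'}$, so $\xb$ is not $\delta$-critical.

\paragraph{Case 3: $|t|<\delta$, $|q(\xb)|<\mu$, and $\norm{\xb}<\frac12$.}
Here $F=Q-E$ near $\xb$.
The vector $\db=\xb^\circ-\xb'$ is orthogonal to $\ub$ and has norm at most one.
If $\xb$ were $\delta$-critical, the exact Taylor expansion of $Q$ would give
\[
Q(\xb+\db)=Q(\xb)+\partial_{\db}Q(\xb)+\tfrac12\partial_{\db}^2Q\ge-\mu-O(\delta).
\]
But $Q(\xb+\db)=Q(\xb^\circ+t\ub)\le-2\mu+O(\delta)$.
This is impossible for small $\delta$.
\end{proof}

\subsection{Scales and Rooms}

Repeated perturbations in one place would make the third derivative grow.
After each use of Lemma~\ref{lem:move}, we therefore lead the minimizer through a descending tunnel into an unsampled \emph{room}, where the function is again an exact quadratic.
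Rooms come in a hierarchy of sizes, and a large room hosts many later ones.
This limits the number of samples near a short tunnel, however long the method has been running.

Let $\ell_0$ be a large power of two, and let $\ell_{k+1}$ be the least power of two that is at least $\ell_k^{1.05}$.
Put $m_k=\ell_k^{0.96}$ and $N_k=2^k\ell_k/\ell_0$.
At level $k$, tunnels have length $\ell_k$, and rooms have radius $m_k$ and host $N_k$ minimizers.
We fix the absolute constant $\ell_0$ so that, for every $k\ge0$,
\begin{equation}\label{eq:scales}
R\le m_0,\qquad4m_k\le\ell_k\le m_{k+1},\qquad20B\le\theta\ell_k,\qquad W(\ell_k/5)\ge\max\{2m_k,\,8(R+2)\}.
\end{equation}
Note that $N_0=1$, that $N_k$ divides $N_{k+1}$, and that $N_{k+1}+m_{k+1}\lesssim\ell_k^{1.09}$.

The \emph{level} $k(a)$ of an integer $a\ge1$ is the largest $k$ such that $N_k$ divides $a$.
Set $k(0)=\infty$ and $[a]_i=N_i\lfloor a/N_i\rfloor$.
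Define $s_0=0$ and $s_a=s_{a-1}+\ell_{k(a)}$.
Since $\sum_k\ell_k/N_k=2\ell_0$, counting multiples of each $N_k$ gives
\begin{equation}\label{eq:length}
s_a-s_{[a]_i}\le2\ell_0\,(a-[a]_i)\quad\text{for all }i,\qquad\text{and hence}\quad s_a\le2\ell_0\,a .
\end{equation}

Write $\xb=(s,\yb)\in\Reals\times\Reals^{n-1}$, and let $\cK$ be the convex cone $\{\norm{\yb}\le s/4\}$.
The $a$th minimizer will be a point $\pb^a=(s_a,\yb^a)$ with value $h_a$.
We associate with it the quadratic
\[
\Phi_a(\xb)=h_a+\tfrac12\norm{\xb-\pb^a}^2 .
\]
For $a\ge1$ and $k=k(a)$, put $e_a=s_{a+N_k-1}$ and
\[
\cR_a=\{s_a-R\le s\le e_a+2m_k,\ \norm{\yb-\yb^a}\le m_k\},\qquad
\chi_a(\xb)=\chi\Bigl(\frac{s-e_a}{2m_k}\Bigr).
\]
We start from $\pb^0=\zerob$, $h_0=0$, $\cR_0=\Reals^n$, $\chi_0\equiv1$, and $f_0=\Phi_0$.

At stage $a\ge1$ we are given a set $Z_a$ of at most $P_n$ sample points.
We construct $\yb^a$, $h_a$, and a smooth function $f_a$ with the following properties, where $k=k(a)$.
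\begin{enumerate}
\item[(H1)] $\norm{\yb^a-\yb^{[a]_{k+1}}}\le\theta\ell_k/20$, \ $\pb^a-\pb^{a-1}\in\cK$, \ and $0\le h_{a-1}-h_a\lesssim\ell_k$.
\item[(H2)] $f_a=\chi_a\Phi_a+(1-\chi_a)f_{a-1}$ on $\cR_a$, and $f_a=f_{a-1}$ wherever $s\ge e_a+2m_k$.
\item[(H3)] $\cR_a$ contains no point of $Z_1\cup\dots\cup Z_a$.
\item[(H4)] Every $\delta$-critical point of $f_a$ lies in $\Ball(\pb^a,\delta)$.
\item[(H5)] $\norm{D^3f_a}\lesssim1$, \ $\norm{D^2f_a}\lesssim a^{1/3}$, \ and $f_a(\zerob)-\inf f_a\lesssim a$.
\end{enumerate}
As long as $k(a)<i$, the map $a\mapsto[a]_{k(a)+1}$ raises the level and preserves $[a]_i$.
Iterating it and summing (H1) gives
\begin{equation}\label{eq:drift}
\norm{\yb^a-\yb^{[a]_i}}\le\theta\ell_{i-1}/10\qquad\text{for }i\ge1 .
\end{equation}

\subsection{One Stage of the Construction}

\begin{proposition}\label{prop:stage}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $j\ge1$.
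Suppose that (H1)--(H5) hold for $1\le a<j$.
Let $Z_j$ be any set of at most $P_n$ points, and let $q$ be any nonzero quadratic.
Then stage $j$ can be constructed so that (H1)--(H5) hold for $a=j$.
Moreover, $f_j-f_{j-1}$ vanishes near each point of $Z_1\cup\dots\cup Z_{j-1}$ and is a smooth multiple of $q$ near each zero of $q$ in $Z_j$.
\end{proposition}

\begin{proof}
Write $k=k(j)$, $\ell=\ell_k$, $Z=Z_1\cup\dots\cup Z_j$, and $a_i=[j-1]_i$.
Thus $a_0=j-1$ and $a_{k+1}=[j]_{k+1}$.

\paragraph{Step 1: Moving the minimizer.}
The ball $\Ball=\Ball(\pb^{j-1},R)$ lies in $\cR_{j-1}$.
By (H2) we have $f_{j-1}=\Phi_{j-1}$ on $\Ball$, and by (H3) we have $Z\cap\Ball\subseteq Z_j$.
Let $\xb^\circ$ be given by Lemma~\ref{lem:move} for $q(\pb^{j-1}+\,\cdot\,)$.
Draw $\ub$ uniformly from the unit vectors orthogonal to $\eb^1$ and $\xb^\circ$, and put $t=\ub^T(\xb-\pb^{j-1})$.

For a uniform unit vector in $\Reals^l$, a coordinate has absolute value at least $\eta$ with probability at most $2e^{-l\eta^2/2}$~\cite[Lemma~2.2]{Ball}.
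Hence some point of $Z\cap\Ball$ has $|t|\ge\delta/2$ with probability at most $2P_n\exp(-(n-2)\delta^2/(8R^2))$.
This is less than one for large $n$.
Fix $\ub$ so that $|t|<\delta/2$ on $Z\cap\Ball$, and let
\[
\tilde f=f_{j-1}+\psi(\,\cdot\,-\pb^{j-1}).
\]
By Lemma~\ref{lem:move}(d) and (H4), every $\delta$-critical point of $\tilde f$ is within $\delta$ of $\pb^{j-1}+B\ub$.
We regard $\ub$ as a vector in $\Reals^{n-1}$ and use coordinates centered at this point:
\[
\sigma=s-s_{j-1},\qquad\vb=\yb-\yb^{j-1}-B\ub .
\]
We also set $\tilde h=h_{j-1}-B^2/2$.

\paragraph{Step 2: The function ahead of the minimizer.}
The tunnel will lie in the corridor
\[
\cV=\bigl\{\sigma\ge-2,\ \ s\le e_j+2m_k,\ \ \norm{\vb}\le101+2\theta\min\{\sigma_+,\ell\}\bigr\}.
\]
We first locate it relative to the earlier rooms.
Let $\xb\in\cV$.
\begin{enumerate}
\item[(i)] If $i\le k$ and $\sigma\le2m_i$, then $\xb\in\cR_{a_i}$. If in addition $\sigma\le m_i$ or $k(a_i)>i$, then $\chi_{a_i}(\xb)=1$.
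\item[(ii)] Always $\xb\in\cR_{a_{k+1}}$ and $\chi_{a_{k+1}}(\xb)=1$.
\end{enumerate}
Both statements are trivial for the room $\cR_0$.
Otherwise, for (i), we have $k(a_i)\ge i$ and $s_{a_i}\le s_{j-1}\le e_{a_i}$, while \eqref{eq:scales} and \eqref{eq:drift} give $\norm{\yb-\yb^{a_i}}\le B+101+5\theta m_i\le m_i$.
For (ii), the inequality $j+N_k\le a_{k+1}+N_{k+1}$ gives $e_j+2m_k\le e_{a_{k+1}}+m_{k+1}$, and $\norm{\yb-\yb^{a_{k+1}}}\le B+101+3\theta\ell\le m_{k+1}$.

We claim that
\begin{equation}\label{eq:ahead}
f_{j-1}=\Phi_{a_0}+\sum_{i=0}^{k}\Bigl(1-\chi\Bigl(\frac{\sigma}{2m_i}\Bigr)\Bigr)(\Phi_{a_{i+1}}-\Phi_{a_i})\qquad\text{on }\cV .
\end{equation}
Let $i\le k$ be least with $\sigma\le2m_i$, and let $i=k+1$ if there is no such index.
The right-hand side of \eqref{eq:ahead} equals $\Phi_{a_{k+1}}$ if $i=k+1$.
Otherwise it is the convex combination of $\Phi_{a_i}$ and $\Phi_{a_{i+1}}$ with weight $\chi(\sigma/2m_i)$ on $\Phi_{a_i}$.

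A stage $a$ with $a_i<a<j$ has level less than $i$.
Since $N_{k(a)}$ divides both $a$ and $j$, it has $e_a\le s_{j-1}$.
By (H2) and the choice of $i$, it follows that $f_{j-1}(\xb)=f_{a_i}(\xb)$.
If $i=k+1$, the claim follows from (ii).
If $i\le k$ and $k(a_i)>i$, then $a_{i+1}=a_i$, and the claim follows from (i).

In the remaining case $k(a_i)=i$, so $e_{a_i}=s_{j-1}$ and $\chi_{a_i}=\chi(\sigma/2m_i)$.
By (i) and (H2), it suffices to show that $f_{a_i-1}(\xb)=\Phi_{a_{i+1}}(\xb)$.
A stage $a$ with $a_{i+1}<a<a_i$ has level at most $i$, and so
\[
e_a+2m_{k(a)}\le s_{a_i}-\ell_i+2m_i<s_{j-1}-2 .
\]
Thus $f_{a_i-1}(\xb)=f_{a_{i+1}}(\xb)$.
The latter equals $\Phi_{a_{i+1}}(\xb)$ by (i) or (ii), because $\sigma\le m_{i+1}$.
This proves \eqref{eq:ahead}.

Points of $\cV$ with $\sigma\le R$ have $\norm{\vb}\le B/2$, and hence $B/2\le t\le3B/2$.
Lemma~\ref{lem:move}(c) therefore gives $\tilde f=f_{j-1}-Bt\,\chi(\norm{\xb-\pb^{j-1}}/R)$ on $\cV$.
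In particular,
\begin{equation}\label{eq:near}
\tilde f=\tilde h+\tfrac12\sigma^2+\tfrac12\norm{\vb}^2\qquad\text{on }\cV\cap\{\sigma\le R/4\}.
\end{equation}
On the rest of the corridor, we claim that
\begin{equation}\label{eq:far}
\tilde f\ge\tilde h+\tfrac12\sigma^2-B^2
\quad\text{and}\quad
\partial_{(1,\db)}\tilde f\ge1\ \text{ for all }\norm{\db}\le\tfrac12
\qquad\text{on }\cV\cap\{\sigma\ge R/4\}.
\end{equation}
The first inequality follows from \eqref{eq:ahead}, since $\Phi_a\ge h_{j-1}+\frac12\sigma^2$ there for every $a<j$.

For the second, note that $\xb-\pb^{j-1}\in\cK$, so (H1) gives $\xb-\pb^a\in\cK$ for every $a<j$.
Vectors in $\cK$ have nonnegative inner products.
Hence $\Phi_{a'}-\Phi_a\ge(\xb-\pb^a)^T(\pb^a-\pb^{a'})\ge0$ whenever $a'\le a<j$.
Differentiating the cutoffs in \eqref{eq:ahead} thus contributes only nonnegative terms.
Each $\Phi_a$ has $\partial_{(1,\db)}\Phi_a\ge\frac78(s-s_a)\ge21B$, and by \eqref{eq:tilt} the tilt subtracts at most $6B$.
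This proves \eqref{eq:far}.

\paragraph{Step 3: The tunnel.}
Define
\[
\rho(\sigma)=\int_0^\sigma(1-\chi(\tau))\,\chi(2\tau/\ell)\,d\tau,\qquad w(\sigma)=W(\rho(\sigma)).
\]
The function $\rho$ vanishes for $\sigma\le\frac12$ and is constant for $\sigma\ge\ell/2$. Moreover,
\begin{equation}\label{eq:rho}
0\le\rho'\le1,\qquad0\le w'\le\theta,\qquad\rho\le\min\{\sigma_+,\ell/2\},\qquad\rho\ge\tfrac15\min\{\sigma,\ell\}\ \text{ for }\sigma\ge5 .
\end{equation}
Draw $\yb^j$ uniformly from the ball of radius $\theta\ell/20$ about $\yb^{a_{k+1}}$, and put
\[
\xib=(\yb^j-\yb^{j-1}-B\ub)/\rho(\ell).
\]
By \eqref{eq:scales} and \eqref{eq:drift}, the numerator has norm at most $\theta\ell/5$, so $\norm{\xib}\le\theta$.
The vector $\xib$ is uniform in a ball of radius at least $\theta/10$.
The tunnel and the new room occupy the closed set
\[
\Omega=\bigl\{\sigma\ge-2,\ \ s\le e_j+2m_k,\ \ \norm{\vb-\rho\xib}\le w\bigr\}\subseteq\cV .
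\]

The height along the axis of $\Omega$ is given by the function $G$ with $G(-2)=2$ and
\[
G'(\sigma)=-2+(\sigma+2)\,\chi(\sigma+2)+(\sigma-\ell+2)\,\chi(\ell-R-\sigma).
\]
For $\sigma\ge-2$, this function has the following properties.
\begin{itemize}
\item $G=\frac12\sigma^2$ for $\sigma\le-\frac32$, \ $G'=-2$ on $[-1,\ell-R-1]$, \ and $G'=\sigma-\ell$ for $\sigma\ge\ell-R$.
\item $-R-1\le G'\le\sigma$ everywhere, \ $G'\ge-2$ for $\sigma\le\ell-R-1$, \ and $G'\le-1$ for $\sigma\le\ell-1$.
\item $|G''|+|G'''|\lesssim1$.
\end{itemize}
Set $h_j=\tilde h+G(\ell)$ and
\[
g=\tilde h+G(\sigma)+\tfrac12\norm{\vb-\rho\xib}^2,\qquad\Xi=\chi\bigl(\norm{\vb-\rho\xib}/w\bigr)\,\chi_j .
\]
We define
\begin{equation}\label{eq:new}
f_j=\Xi\,g+(1-\Xi)\,\tilde f\ \text{ on }\Omega,\qquad f_j=\tilde f\ \text{ elsewhere.}
\end{equation}
By \eqref{eq:near}, $g=\tilde f$ on $\Omega\cap\{\sigma\le-\frac32\}$.
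On the rest of the boundary of $\Omega$, the cutoff $\Xi$ vanishes to infinite order.
Hence $f_j$ is smooth.

Property (H1) follows from the choice of $\yb^j$, from $B+\theta\ell\le\ell/4$, and from $0\le-G(\ell)\lesssim\ell$.
For $\sigma\ge\ell-R$ we have $g=\Phi_j$, $\tilde f=f_{j-1}$, and $w\ge2m_k$.
Thus $\cR_j\subseteq\Omega$, and (H2) holds.

\paragraph{Step 4: Avoiding the samples.}
Divide $\cV$ into layers: $\cV_{-1}$, where $\sigma<m_0$; $\cV_i$, where $m_i\le\sigma<m_{i+1}$, for $0\le i<k$; and $\cV_k$, where $\sigma\ge m_k$.
By (i) and (ii), $\cV_i\subseteq\cR_{a_{i+1}}$.
Therefore (H3) gives
\[
|Z\cap\cV_i|\le P_n\,(j-a_{i+1})\le P_nN_{i+1}\qquad\text{for }-1\le i\le k .
\]
No point of $Z\cap\cV$ has $\sigma\le B$, since such a point would lie in $\Ball$ and have $t\ge B/2$.
A point with $\sigma>B$ lies in $\Omega$ only if $\xib$ falls in a given ball of radius $w/\rho$.
By \eqref{eq:B} and \eqref{eq:rho}, this has probability at most
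\[
\Bigl(\frac{10w}{\theta\rho}\Bigr)^{n-1}\le\min\{\sigma,\ell\}^{-(n-1)/100}.
\]
Hence $\Omega$ meets $Z$ with probability at most
\[
P_n\Bigl(B^{-(n-1)/100}+\sum_{i\ge0}N_{i+1}\,m_i^{-(n-1)/100}\Bigr).
\]
This expression does not depend on $j$.
It tends to zero as $n\to\infty$, because $N_{i+1}\lesssim m_i^2$ and $m_i\ge4^iR$.
For $n\ge n_0$ we may thus fix $\yb^j$ so that $\Omega\cap Z=\emptyset$.

This gives (H3).
It also gives $f_j=\tilde f$ near $Z$.
The last assertion of the proposition now follows from Lemma~\ref{lem:move}(a) and (b), since the earlier sets $Z_a$ miss $\Ball$.

\paragraph{Step 5: Excluding other critical points.}
We first check that $g\le\tilde f$ on $\Omega$.
For $\sigma\le R/4$, equation \eqref{eq:near} gives
\[
\tilde f-g\ge\tfrac12\sigma^2-G(\sigma)-\theta\rho w .
\]
For $\sigma\le0$ this is nonnegative, because $\rho=0$ and $G'\le\sigma$.
For $0\le\sigma\le R/4$ it is at least $\frac12\sigma^2+2\sigma-\theta\sigma(101+\theta\sigma)\ge0$.
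For $\sigma\ge R/4$, put $\bar\sigma=\min\{\sigma,\ell\}\ge25B$.
Since $\tau-G'(\tau)\ge\min\{\tau,\ell\}$ for $\tau\ge0$, we have $\frac12\sigma^2-G\ge\frac12\bar\sigma^2$.
Also $w\le\bar\sigma/2$, so \eqref{eq:far} gives $\tilde f-g\ge\frac38\bar\sigma^2-B^2>0$.

All $\delta$-critical points of $\tilde f$ lie in $\Omega$, so $f_j$ has none outside $\Omega$.
Inside $\Omega$, we use
\begin{equation}\label{eq:certificate}
\partial_{\db}f_j=\Xi\,\partial_{\db}g+(1-\Xi)\,\partial_{\db}\tilde f+(g-\tilde f)\,\partial_{\db}\Xi .
\end{equation}
Write $b=\norm{\vb-\rho\xib}$, and consider three regions.

\emph{The side wall, $b\ge w/2$.}
Let $\nub=(\vb-\rho\xib)/b$ and $\db=(1,\rho'\xib+\nub/4)$.
Then $\partial_{\db}b=\frac14$ and $\partial_{\db}(b/w)\ge(\frac14-\theta)/w>0$.
Hence $\partial_{\db}\Xi\le0$.
Next,
\[
\partial_{\db}g=G'+b/4\ge G'+w/8\ge1 .
\]
The last inequality uses $w\ge100$ when $\sigma\le\ell-R-1$ and $w\ge8(R+2)$ otherwise.
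Finally, $\partial_{\db}\tilde f\ge1$.
For $\sigma\ge R/4$ this is \eqref{eq:far}, and for $\sigma\le R/4$ equation \eqref{eq:near} gives
\[
\partial_{\db}\tilde f=\sigma+(\rho'\xib+\nub/4)^T(\rho\xib+b\nub)\ge\sigma-\theta\sigma_+/4+50(\tfrac14-\theta)\ge1 .
\]
By \eqref{eq:certificate}, $\partial_{\db}f_j\ge1$, so $\norm{\nabla f_j}\ge\frac12$.

\emph{The end wall, $b\le w/2$ and $s\ge e_j+m_k$.}
Take $\db=\eb^1$.
Then $\partial_{\db}\Xi\le0$, $\partial_{\db}g=\sigma-\ell\ge1$, and $\partial_{\db}\tilde f\ge1$.
Again $\partial_{\db}f_j\ge1$.

\emph{The core, $b\le w/2$ and $s\le e_j+m_k$.}
Here $\nabla f_j=\nabla g$, and the derivative of $g$ along $(1,\rho'\xib)$ is $G'$.
At a $\delta$-critical point we therefore have $|G'|\le2\delta$, which forces $\sigma>\ell-1$.
In that range $g=\Phi_j$, so the point is within $\delta$ of $\pb^j$.

This proves (H4).

\paragraph{Step 6: Derivative bounds.}
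We bound $f_j$ on $\Ball\cup\Omega$ without using (H5) for earlier stages.
Since $f_j=f_{j-1}$ elsewhere, the constants do not accumulate.
On $\Ball\setminus\Omega$, we have $f_j=\Phi_{j-1}+\psi(\,\cdot\,-\pb^{j-1})$, and Lemma~\ref{lem:move}(a) applies.

Now consider $\Omega$.
The function $\rho''$ vanishes outside $[\frac12,1]\cup[\ell/4,\ell/2]$, and direct differentiation gives
\[
|\rho^{(l)}|+|w^{(l)}|\lesssim(1+\rho)^{1-l}\lesssim w^{1-l}\qquad\text{for }l=1,2,3 .
\]
It follows that $\norm{D^2g}+\norm{D^3g}\lesssim1$ on $\Omega$.
It also follows that the $l$th derivative of $(\vb-\rho\xib)/w$, and hence that of $\chi(b/w)$, is $O(w^{-l})$ there.
On $\Omega\cap\cV_{-1}$, all coordinates $(\sigma,\vb)$ are $O(1)$.
So are $\tilde f-g$, $\Xi$, and their first three derivatives, which gives $\norm{D^2f_j}+\norm{D^3f_j}\lesssim1$.

On $\Omega\cap\cV_i$ with $i\ge0$, the tilt vanishes, and \eqref{eq:ahead} and \eqref{eq:new} give
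\[
f_j=g+\zeta_0\,(\Phi_{a_i}-g)+\zeta_1\,(\Phi_{a_{i+1}}-g),
\]
where $\zeta_0=(1-\Xi)\chi(\sigma/2m_i)$ and $\zeta_1=1-\Xi-\zeta_0$.
Put $\lambda=\ell_i^{0.94}$.
Since $w\gtrsim m_i^{0.98}\ge\lambda$ and $m_k\ge m_i\ge\lambda$, the $l$th derivatives of $\zeta_0$ and $\zeta_1$ are $O(\lambda^{-l})$.

Apply \eqref{eq:length} to $j-1$ if $i<k$, and to $j+N_k-1$ if $i=k$. This gives
\[
s-s_{a_{i+1}}\le2\ell_0N_{i+1}+m_{i+1}\lesssim\ell_i^{1.09}\le\lambda^{7/6}.
\]
Let $a\in\{a_i,a_{i+1}\}$.
By (H1) and $\xb-\pb^a\in\cK$, the quantities $\sigma$, $w$, $\norm{\xb-\pb^a}$, and $h_a-\tilde h$ are all $O(\lambda^{7/6})$.
Thus $\Phi_a-g$ is $O(\lambda^{7/3})$, its gradient is $O(\lambda^{7/6})$, and its second and third derivatives are $O(1)$.
The Leibniz rule now gives
\[
\norm{D^3f_j}\lesssim1+\lambda^{7/3-3}\lesssim1,\qquad\norm{D^2f_j}\lesssim\lambda^{1/3}\le\ell^{1/3}\lesssim j^{1/3},
\]
where the last step uses $\ell\le s_j\le2\ell_0j$.

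Finally, $f_j\le\tilde f\le f_{j-1}+O(1)$ everywhere, so $f_j(\zerob)\lesssim j$.
On $\Omega$ we have $f_j\ge g\ge h_j$, and on $\Ball\setminus\Omega$ we have $f_j\ge h_{j-1}-O(1)$.
Hence $\inf f_j\ge h_j-O(1)$ by induction.
Since $-h_j\lesssim s_j\lesssim j$, property (H5) follows.
\end{proof}

\subsection{The Optimal Complexity}

\begin{theorem}\label{thm:main}
There are absolute constants $n_0$ and $c>0$ such that, for every $n\ge n_0$, every menu satisfying Assumption~\ref{assn:menu}, and all $L,\Gamma,\epsilon>0$,
\[
\lfloor cM\rfloor\,C(\bar\cO)\ \le\ \Comp(\cO)\ \le\ (1+192M)\,C(\cO).
\]
In particular, every closed menu has $\Comp(\cO)=\Theta(C(\cO)\,\Gamma\sqrt L\,\epsilon^{-3/2})$ for $M\ge1/c$.
The lower bound remains valid if $f$ is also known to be smooth with $\norm{\nabla^2f}\le(L^2\Gamma)^{1/3}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $\Lambda\ge1$ bound the three constants in (H5), and set
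\[
c=(\delta/\Lambda)^3,\qquad J=\lfloor cM\rfloor,\qquad r=(\Lambda/\delta)\sqrt{\epsilon/L}.
\]
We may assume that $J\ge1$.
For $j\le J$, consider $f(\xb)=(Lr^3/\Lambda)f_j(\xb/r)$.
Its Hessian is $L$-Lipschitz, and
\[
f(\zerob)-\inf f\le Lr^3J\le\Gamma,\qquad\norm{\nabla^2f}\le LrJ^{1/3}\le(L^2\Gamma)^{1/3}.
\]
If $\xb$ satisfies \eqref{eq:goal} for $f$, then $\xb/r$ is $\delta$-critical for $f_j$.
A call on $f$ can be simulated by a call of the same oracle on $f_j$.
It therefore suffices to consider a method that returns a $\delta$-critical point of every function $f_j$, $j\le J$, that the construction can produce.

Write $\bar C=C(\bar\cO)$.
During stage $j$, answer calls using $f_{j-1}$ as long as the total price of the calls in this stage stays below $\bar C$.
The stage ends when the method stops or submits a call that would bring this total to at least $\bar C$.
Let $Z_j$ consist of the points of the calls answered in this stage, together with the output or the point of the pending call.

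Every oracle of $\bar\cO$ returns the function value.
Any $P_n$ calls would thus form a poised design for $\bar\cO$ if they were moved to a set poised for Lagrange interpolation, so they cost at least $\bar C$.
Consequently fewer than $P_n$ calls were answered, and $|Z_j|\le P_n$.

The answered calls cost less than $\bar C$, so they are not poised even after each is replaced by its closure.
Let $q$ be a nonzero quadratic for which all these closed data vanish.
In particular, $q$ vanishes at the points of these calls.
Construct $f_j$ by Proposition~\ref{prop:stage}.
By that proposition and \eqref{eq:leibniz}, $f_j$ reproduces every answer given so far.
Answer the pending call, if there is one, using $f_j$, and charge it to stage $j$.

Suppose that the method stops in a stage $j\le J$.
Being deterministic, it behaves identically when run on the fixed function $f_j$.
Its output lies in $Z_j$, hence outside $\cR_j$ by (H3), and so is not $\delta$-critical by (H4).
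This is a contradiction.
The method therefore completes $J$ stages and pays at least $J\bar C$ on $f_J$.
\end{proof}

\section{Results for Specific Derivative Patterns}
\label{sec:examples}

\subsection{Counting Simulation Runs}

Theorem~\ref{thm:main} and Proposition~\ref{prop:runs} immediately give the following.

\begin{corollary}\label{cor:runs}
Let $n\ge n_0$ and $M\ge1/c$.
If each run of a simulation returns the closed set $A$, then the optimal number of runs is $\Theta\bigl((1+n_U^2+d(A))\,M\bigr)$.
\end{corollary}

Table~\ref{tab:runs} lists cases in which Proposition~\ref{prop:runs} gives the poising cost exactly.
When no second derivatives are supplied, up to about $\sqrt{2n}$ gradient entries can be withheld without changing it.
The last row is the availability pattern of the CUTEst experiments in~\cite{LMT}.
For that pattern, the number of runs depends only on the number of variables without derivatives.

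\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Output of one run & $C(\cO)$\\
\hline
$f$ & $(n+1)(n+2)/2$\\
$f$ and $\nabla f$ & $n+1$\\
$f$ and $\nabla_Kf$ & $\max\{n+1,\ (n_U+1)(n_U+2)/2\}$\\
$f$, $\nabla_Kf$, and $\nabla^2_{KK}f$ & $(n_U+1)(n_U+2)/2$\\
\hline
\end{tabular}
\caption{The optimal number of runs is $\Theta(C(\cO)M)$.}
\label{tab:runs}
\end{table}

\subsection{Pricing Each Datum Separately}

A menu of single data is not closed, but the theorem also settles the basic case in which derivatives have a common price.

\begin{corollary}\label{cor:scalar}
Let $A$ be closed, and let each of its data be bought separately, with $T_{\zerob}=1$ and $T_{\alphab}=\tau\in(0,1]$ for $\alphab\ne\zerob$.
Let $n\ge n_0$ and $M\ge1/c$, and suppose that $n_U\ge n_0$ or $\tau=1$.
Then
\[
C(\cO)=P_{n_U}+\tau(P_n-P_{n_U})\qquad\text{and}\qquad\Comp(\cO)=\Theta\bigl((n_U^2+\tau n^2)\,M\bigr).
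\]
\end{corollary}

\begin{proof}
The formula for $C(\cO)$ is Proposition~\ref{prop:scalar}, and the upper bound follows.
The closure of one multi-index has at most four members, so $C(\bar\cO)\ge\tau P_n/4$.
Theorem~\ref{thm:main} gives $\Comp(\cO)\ge\lfloor cM\rfloor\tau P_n/4$, which suffices if $\tau=1$.
If $n_U\ge n_0$, restrict attention to functions of $\xb_U$ alone.
Their available derivatives vanish, and Theorem~\ref{thm:main} in dimension $n_U$ gives $\Comp(\cO)\ge\lfloor cM\rfloor P_{n_U}$.
\end{proof}

The experiments in~\cite{LMT} use the accounting $\tau=1$.
Under that accounting, available derivatives change the worst-case cost by at most a constant factor.
Any larger worst-case gain must come from a lower price per datum.

\subsection{A Pattern That Beats Every Poised Design}

Closedness cannot be dropped from \eqref{eq:headline}.
Second derivatives supplied without the first derivatives beneath them can be integrated along the iterates.

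\begin{proposition}\label{prop:open}
Let $A=\{\zerob\}\cup\{\alphab\mid|\alphab|=2\}$ and $\cO=\{(A,1)\}$.
Then $C(\cO)=n+1$, but $\Comp(\cO)\lesssim n+\sqrt n\,M$.
\end{proposition}

\begin{proof}
One call determines the Hessian of a quadratic, and each call imposes one condition on its affine part.
Hence $C(\cO)=n+1$.

Put $b=\lceil\sqrt n\rceil$, and run Algorithm~\ref{alg:tr} with exact Hessians and the following gradient estimates.
Once every $b$ iterations, compute $\gb$ to accuracy $\epsilon/128$ by finite differences, using $n+1$ calls.
After each step $\db$ from a point $\xb$, add
\[
\frac1{4b}\sum_{l=0}^{4b-1}\nabla^2f\Bigl(\xb+\frac{l}{4b}\db\Bigr)\db
\]
to $\gb$.
Each such update increases the error by at most $L\Delta^2/(8b)=\epsilon/(128b)$.
Thus \eqref{eq:model} always holds, and the proof of Theorem~\ref{thm:upper} applies.
Apart from the first $n+1$ calls, the cost is $O(\sqrt n)$ per iteration on average.
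\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Poisedness is usually presented as a sufficient condition for accurate models.
Theorem~\ref{thm:main} shows that its price is also unavoidable.
For every closed menu, the cheapest poised design determines the deterministic cost of finding second-order critical points up to an absolute constant.
In the worst case, deciding which derivatives to evaluate thus reduces to a problem about quadratics that can be solved before the optimization begins.

The result has limits.
The constants $n_0$ and $1/c$ produced by the proof are very large, and we have not tried to reduce them.
The theorem therefore describes scaling and does not predict performance on small test problems.
The upper bound uses small sampling radii and hence accurate oracles.
The lower bound uses both determinism and the curvature condition in \eqref{eq:goal}, and we make no claim about randomized methods or other stopping criteria.
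Finally, for general menus that are not closed, we have only placed the cost per step between $C(\bar\cO)$ and $C(\cO)$, up to constants.
Proposition~\ref{prop:open} shows that determining it will require a quantity other than $C(\cO)$.

\end{document}
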